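# Joint Selection of Trend and Correlation by AIC: A Sharp Breakdown Threshold and Its Removal by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A trend and the correlation of the errors around it compete to explain the same slow fluctuations. We study the choice of a trend model and an autoregressive order by a single Akaike information criterion (AIC). The errors are a Gaussian autoregression, and each candidate is fitted by maximizing Whittle's likelihood. The largest candidate order $P$ diverges and may be as large as $n^{1-\kappa}$, with $\kappa>0$. Without shape constraints, the criterion has a sharp threshold when the largest trend dimension $K$ reaches $(2/\pi)\sqrt n$.

Above the threshold, for regression splines with equally spaced knots, $K\le n^{1-\kappa}$ and $PK/n\to\infty$, the selected order diverges. The average squared error is then at least of order $n^{-1/2}$ for every Lipschitz trend, including a straight line. For the positive results we assume a polynomially long list of models whose best bias–variance bound is at most $n^{-1/2-\kappa}$. Below the threshold, the selected trend attains the order of that bound plus $n^{-1}\log^4n$, and the selected order has the same limit law as if the trend were known. If the trend and the fits are monotone, there is no threshold: whatever the number of knots, the error is at most of the order of the best bound plus $n^{-2/3}$.

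## 1 Literature Review

Automatic smoothing is unreliable when the errors are correlated; see Opsomer et al. (2001). Hart (1994) and Wang (1998) respond by choosing the smoothness and the error model together. Wang, Meyer and Opsomer (2013) do this for splines with AR($p$) errors, using the criterion $n\log\hat\sigma^2+2(p+edf)$, where $edf$ is the effective degrees of freedom of the trend. In their data analysis the unconstrained selection becomes unstable as knots are added, while the monotone selection does not. They argue that shape constraints help to separate trend from noise. Their theorems concern given knots and a given weight matrix, and give the same rate with and without constraints. The behavior of the criterion, and the advantage of the constraint, are left without proof.

For a series without trend, Shibata (1976) finds the limit law of the order chosen by AIC. Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024) prove efficiency results for candidate orders $o(\sqrt n)$. For a series with trend, the theory we know of proceeds in stages. Hall and Van Keilegom (2003) estimate the autoregression from differences. Shao and Yang (2017) prove oracle efficiency and consistent order selection from spline residuals, with the number of knots in a prescribed range. Zhao and Woodroofe (2012) and Bagchi et al. (2016) study isotonic regression under dependence. These results do not cover joint minimization over trend models and orders.

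The mechanism behind our results comes from prediction theory. Rosenblatt (1957) shows that the prediction error decays exponentially when the spectrum has a gap; see also Borichev et al. (2018). Alpan (2019) and Alpan and Zinchenko (2019) bound integral norms of monic polynomials by applying Jensen's inequality with the equilibrium measure. Arestov and Mendelev (2009) treat the extremal role of arcs for the uniform norm. Our Lemma 1 combines the Jensen argument with a rearrangement argument of the kind used by Ferone and Volzone (2021).

In this article, we show that the overfit of the two components is not additive. A trend of dimension $k$ can empty a fraction $k/n$ of the residual spectrum, and the autoregression then exploits the gap. Each lag can lower $n\log\hat\sigma^2$ by about $1+\pi^2k^2/(4n)$, while AIC charges 2. The two balance at $k=(2/\pi)\sqrt n$. A monotone fit cannot empty so wide a band, however many knots it has.

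Section 2 defines the procedure and the conditions. Section 3.1 proves a general bound on the joint overfit. Section 3.2 establishes both sides of the threshold, and Section 3.3 treats monotone fits. Section 4 returns to the data example and states the limits of the theory.

## 2 Model Setup and Selection Criterion

We observe $y_t=\mu_t+\varepsilon_t$ for $1\le t\le n$, where $\mu_t=f(t/n)$. Let $\mathcal A_p$ be the set of real polynomials $a$ of degree at most $p$ with $a(0)=1$ and no zeros in the closed unit disc.

**Condition 1.** *The errors are stationary and satisfy $\sum_j a_{*j}\varepsilon_{t-j}=e_t$, where $a_*\in\mathcal A_{p_*}$ is fixed and has exact degree $p_*\ge0$. The $e_t$ are independent $N(0,\sigma^2)$.*

The procedure does not use $\sigma$, and by rescaling we take $\sigma=1$.

Vectors are extended by zero to sequences on $\mathbb Z$, and $*$ denotes convolution. Put $\check x(\omega)=\sum_tx_te^{it\omega}$. Integrals over the circle, and the measure $|A|$ of a subset, refer to $d\omega/2\pi$. Write $\|x\|_A^2=\int_A|\check x|^2$ and $\|x\|^2=\sum_t x_t^2$.

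For a trend vector $m$, the Yule–Walker innovation variance of the residuals is
$$\hat\sigma_p^2(y-m)=\frac1n\min_{a\in\mathcal A_p}Q(a,m),\qquad Q(a,m)=\|a*(y-m)\|^2 .$$
The minimum is unchanged if the restriction on the zeros is dropped (Brockwell and Davis, 2009, Chapter 8).

A trend model is a nonempty closed set $M\subseteq\mathbb R^n$, and $k(M)$ is the dimension of its span. Examples are spline spaces and cones of monotone splines. For each $M$ in a list and each $p\le P$, minimize $Q$ over $\mathcal A_p\times M$. This is Whittle's maximum likelihood estimator. Alternating minimization of $Q$ is a Cochrane–Orcutt iteration with Yule–Walker updates. Then select the candidate that minimizes
$$AIC=n\log\hat\sigma_p^2(y-m)+2(p+edf).\tag{1}$$
Until Section 3.3, $edf=k(M)$.

Denote the selected order, dimension, trend and polynomial by $\hat p,\hat k,\hat\mu,\hat a$, and put
$$K=\max_Mk(M),\qquad R_n=\min_M\Big\{\min_{m\in M}\|m-\mu\|^2+k(M)\Big\},$$
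$$\mathcal L=\|\hat\mu-\mu\|^2+n\int\big(|\hat a/a_*|^2-1\big)^2 .$$
Thus $R_n/n$ is the best bias–variance bound in the list, and $\mathcal L/n$ measures the error in both the trend and the correlation. Fix $\kappa\in(0,1/6)$.

**Condition 2.** *$P\to\infty$ and $P\le n^{1-\kappa}$. The list of trend models is nonrandom, and its length is bounded by a power of $n$.*

**Condition 3.** *$R_n\le n^{1/2-\kappa}$ for large $n$.*

If $f$ is Lipschitz and the list contains splines with about $n^{1/3}$ equally spaced knots, then $R_n=O(n^{1/3})$. The same is true for monotone splines when $f$ is also monotone.

The letters $C,c$ denote positive constants, and $n$ is assumed large. "With high probability" means with probability tending to one.

## 3 Large Sample Theory

Write $\varepsilon$ and $e$ for the vectors indexed by $1,\dots,n$. Then $a_**\varepsilon=e+b$, where $b$ is supported on $2p_*$ fixed coordinates. Hence
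$$Q(a,m)=\int H|\check e-\check z|^2,\qquad H=|a/a_*|^2,\qquad z=a_**(m-\mu)-b.\tag{2}$$
Put $AIC_0=n\log(\|e\|^2/n)$. The energy that the fit removes from a set $A$ of frequencies is
$$G_z(A)=\|e\|_A^2-\|e-z\|_A^2 .$$

### 3.1 A General Bound on the Joint Overfit

We begin with two deterministic lemmas. For a function or measure $w$ on the circle, $w_r$ denotes its Poisson integral at radius $r$.

**Lemma 1.** *Let $w$ be continuous, with $\int w=0$ and $w-w_r\le q\log(1/r)$ for $0<r<1$. If $|E|=1-\delta$ with $0<\delta<1$, then*
$$\int_Ee^w\ \ge\ \frac{\cos^{2q+1}(\pi\delta/2)}{1+\sin(\pi\delta/2)}\ \ge\ 1-\frac{\pi\delta}2-\frac{\pi^2(q+\frac12)\delta^2}4 .$$
*For $a\in\mathcal A_p$, the hypotheses hold for $w=\log H$ with $q=p+C$.*

*Proof.* Put $\alpha=\pi\delta$ and $c_\alpha=\cos(\alpha/2)$. Let $\nu$ be the law of $\omega\in[\alpha,2\pi-\alpha]$ defined by $\cos(\omega/2)=c_\alpha\cos\phi$, with $\phi$ uniform on $[0,\pi]$. Its density $\nu'$ satisfies $\nu'^2=(c_\alpha^{-2}-\cos^2\phi)/(1-\cos^2\phi)$. The classical formula
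$$\frac1\pi\int_0^\pi\log|x-\cos\phi|\,d\phi=\operatorname{arccosh}\max(|x|,1)-\log2$$
gives $\int\log\nu'\,d\nu=\log\{(1+\sin(\alpha/2))/c_\alpha\}$. After pairing $\omega'$ with $-\omega'$, it also gives, for $|\omega|\le\pi$,
$$g(\omega):=\int\log|e^{i\omega}-e^{i\omega'}|\,d\nu(\omega')-\log c_\alpha=\operatorname{arccosh}\max\Big\{\frac{\cos(\omega/2)}{c_\alpha},1\Big\}.\tag{3}$$
So $g$ is nonnegative and symmetric decreasing, and $\int g=-\log c_\alpha$. Comparing Fourier coefficients shows that $g-g_r=\frac12\int_r^1(1-\nu_s)\,ds/s$.

Let $w^*$ be the symmetric decreasing rearrangement of $w$. Choose $\tilde g$ equimeasurable with $g$ and ordered like $w$, so that $\int\tilde gw=\int gw^*$. The Riesz inequality on the circle (Baernstein and Taylor, 1976) states that the pairing of two functions through a symmetric decreasing convolution kernel does not decrease when both are rearranged. Hence $\int\tilde gw_r\le\int g\,(w^*)_r$, and
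$$-\frac12\int_r^1\Big(\int(w^*)_s\,d\nu\Big)\frac{ds}s=\int w^*(g-g_r)\le\int\tilde g\,(w-w_r)\le-q\log(1/r)\log c_\alpha .$$
Divide by $\log(1/r)$ and let $r\uparrow1$. Since $w^*$ is continuous, $\int w^*d\nu\ge2q\log c_\alpha$. By Jensen's inequality,
$$\int_Ee^w\ge\int_{|\omega|\ge\alpha}e^{w^*}\ge\exp\int(w^*-\log\nu')\,d\nu .$$
This is the first bound. The second follows from Bernoulli's inequality.

For the last assertion, $\int\log H=0$ and $\log|a_*|^2$ is smooth on the closed disc. Apply $r|1-x|^2\le|1-rx|^2$, valid for $|x|\le1$, to each linear factor of $a$. □

**Lemma 2.** *Let $a\in\mathcal A_p$, let $T=H-1$ be nonconstant, and let $q\ge\max(p,p_*,C)$. If $Z(x)$ is the number of points of the circle where $|T|=x$, then for every $L>0$,*
$$\int_0^LZ(x)\,dx\le Cq\int\min(|T|,L).$$

*Proof.* Put $F(\zeta)=a(\zeta)a(1/\zeta)-a_*(\zeta)a_*(1/\zeta)$. Then $T(\zeta)=F(\zeta)/\{a_*(\zeta)a_*(1/\zeta)\}$ is holomorphic in a fixed annulus about the circle. Let $\mathcal M(s)$ be the mean of $\log|1-T^2/x^2|$ over $|\zeta|=e^{-s}$. This function is even. By Jensen's formula it is convex, and its slope jumps at zero by at least $Z(x)$. Thus $Z(x)\le2q\{\mathcal M(1/q)-\mathcal M(0)\}$.

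On $|\zeta|=e^{-1/q}$ we have $|T|^2\le C|\zeta^qF|^2$. Since $\zeta^qF$ is a polynomial, $\log(1+C|\zeta^qF|^2/x^2)$ is subharmonic, and its circular means increase with the radius. Therefore, for a constant $C_1\ge1$,
$$Z(x)\le2q\int\log\frac{x^2+C_1T^2}{|x^2-T^2|}.$$
The function $\log\{(u^2+C_1)/|u^2-1|\}$ is nonnegative, bounded near zero and integrable on $(0,\infty)$. Integrate in $x$ and substitute $x=|T|u$. □

The next lemma collects what we need about the noise. Put $c_j=n^{-1}\sum_{t=1}^{n-j}e_te_{t+j}$.

**Lemma 3.** *Under Condition 1, the following hold with high probability.*

(a) *$\big|\|e\|_I^2-n|I|\big|\le C(\sqrt{n|I|}+1)\log n$ for every arc $I$.*

(b) *$\sup_\omega|\sum_{j=1}^qc_je^{ij\omega}|\le C\sqrt{q/n}\,\log n$ for every $q\ge1$.*

(c) *$n\sum_{j=1}^qc_j^2=(1+o(1))q$, uniformly for $\log n\le q\le2n^{1-\kappa}$.*

(d) *$\max_{|t|\le n}(|e_t|+|\varepsilon_t|)\le\log n$, and hence $\|b\|\le C\log n$.*

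*Proof.* For $x\ge1$, a centered Gaussian quadratic form exceeds $4x$ times the Frobenius norm of its matrix, in absolute value, with probability at most $2e^{-x}$. The Frobenius norms in (a) and (b) are at most $\sqrt{n|I|}$ and $\sqrt{q/n}$. Take a union bound over a grid of mesh $n^{-3}$. Rounding to this grid is negligible because $|\check e|^2\le n\|e\|^2$. Part (d) is the Gaussian tail bound.

For (c), let $X_j$, $j\le n$, be uncorrelated centered Gaussian quadratic forms with variances at most one and operator norms $O(n^{-1/2})$. Their fourth joint cumulants are sums of traces of products of four matrices, and so are $O(1/n)$. Hence $\operatorname{Var}\sum_{j\le q}X_j^2\le Cq$. Chebyshev's inequality along a geometric sequence, with monotonicity in between, gives
$$\Pr\Big\{\Big|\sum_{j\le q}(X_j^2-\mathbb EX_j^2)\Big|>\eta q\text{ for some }q\in[q_1,n]\Big\}\le C_\eta/q_1.\tag{4}$$
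Apply this to $X_j=\sqrt n\,c_j$, whose variance is $1-j/n$. □

**Theorem 1.** *Assume Condition 1. For each $\eta>0$ there is $\gamma>0$ such that, with high probability, the following holds simultaneously for all choices of the quantities involved. Let $a\in\mathcal A_p$, let $q$ be an integer, and let $D,D',\rho\ge0$ satisfy*
$$p+p_*+\log^2n\le q\le2n^{1-\kappa},\qquad D\le\frac n{\log n},\qquad\log^3n\le\rho\le\frac{\min(D,\sqrt{n/q})}{\log n}.$$
*Let $z$ be a finitely supported real sequence such that, for every $J\ge1$ and every union $A$ of at most $J$ arcs,*
$$G_z(A)\le D+\rho J+\min\{D',\gamma\|e\|_A^2\}.\tag{5}$$
*Then, with $U=\min(H-1,1)$,*
$$\int H|\check e-\check z|^2\ge\|e\|^2-(1+\eta)\Psi-2D'+\gamma n\int U^2,\qquad\Psi=q+\frac{\pi D}2+\frac{\pi^2qD^2}{4n}.\tag{6}$$

*Proof.* Work on the event of Lemma 3 and take $\gamma\le1/8$. In this proof, constants $C$ do not depend on $\gamma$, and all $o(\cdot)$ terms are uniform. If $H$ is constant, then $H=1$ and (6) follows from (5) for the whole circle.

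Otherwise every set $\{H=u\}$ is finite. Put $A_u=\{H>u\}$ and $\delta=(1+5\gamma)D/n$, and choose $L$ with $|A_L|=\delta$. Define $E=\{H\le L\}$, $T=H-1$, $w=\log H$, and
$$Y=\int_EH-1,\qquad\Xi=\int_E(\sqrt H-1)^2,\qquad\Lambda=\Xi+\Psi/n .$$

*Step 1: moment bounds.* We have
$$\int U^2+|A_2|+\int_E(H-2)_++\int\log_+|T|\le C\Lambda,\qquad\int_E|T|\le C(\sqrt\Lambda+\Lambda).\tag{7}$$
Except for the logarithmic term, this follows from pointwise comparison with $(\sqrt H-1)^2$ on $E$ and from $\delta\le C\Lambda$. For that term, put $X=\int(w-1)_+$ and $r=1-4\delta$. The Poisson kernel is at most $1/(2\delta)$, so
$$w\le w_r+q\log(1/r)\le1+X/(2\delta)+Cq\delta .$$
Using this off $E$ gives $X\le C\Xi+X/2+Cq\delta^2$, so $X\le C\Lambda$. Finally, $\log_+|T|\le(w-1)_++1_{A_2}$.

*Step 2: only $q$ sample autocovariances matter.* Let $N=2\sum_{j=1}^qc_j\cos j\omega$. We claim that
$$\int U|\check e|^2=n\int U+n\int UN+o(n\Lambda).\tag{8}$$
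If $U_j$ are the Fourier coefficients of $U$, then
$$\frac1n\int U|\check e|^2=c_0\int U+\int UN+2\sum_{j>q}c_jU_j.$$
Here $|(c_0-1)\int U|\le C\sqrt{\Lambda/n}\,\log n=o(\Lambda)$, because $n\Lambda\ge D\ge\log^4n$.

For the last sum we truncate by an outer function, a standard device in the interpolation theory of Hardy spaces. Let $\Phi$ be outer, with $|\Phi|=1/\max(1,|T|)$ on the circle and $\Phi(0)>0$. Then
$$\int|1-\Phi|^2\le2-2\Phi(0)\le2\int\log_+|T|\le C\Lambda .$$
In $T=F/(a_*\bar a_*)$, replace $1/a_*$ by its Taylor polynomial of degree $\lfloor\log^2n\rfloor$. This gives $T^\flat=T(1+O(n^{-2}))$. The function $T^\flat\bar\Phi$ has no frequencies above $q$. So for $j>q$, $U_j$ is also the $j$th coefficient of $U-T^\flat\bar\Phi$. Moreover,
$$\int|U-T^\flat\bar\Phi|\le\int|U||1-\Phi|+2|A_2|+O(n^{-2})\le C\Lambda .$$
With $q'=q\lceil\log^3n\rceil$, Lemma 3(b) yields
$$\Big|\sum_{q<j\le q'}c_jU_j\Big|\le C\Lambda\sqrt{q'/n}\,\log n=o(\Lambda).$$

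The total variation of $U$ is $\int_0^1Z(x)\,dx\le Cq\sqrt\Lambda$, by Lemma 2. Summation by parts in Lemma 3(b) gives $\sup_\omega|\sum_{j>q'}c_je^{ij\omega}/j|\le C\log n/\sqrt{nq'}$. Integrating by parts and using $q\le n\Lambda$, we obtain
$$\Big|\sum_{j>q'}c_jU_j\Big|\le\frac{Cq\sqrt\Lambda\,\log n}{\sqrt{nq'}}\le\frac{C\Lambda}{\sqrt{\log n}} .$$
This proves (8).

*Step 3: integration over levels.* The left side of (6) equals $\int_0^\infty\|e-z\|_{A_u}^2du$. The set $A_u$ consists of at most $J(u)=1+Z(|u-1|)$ arcs. Put $\Delta(u)=\|e\|_{A_u}^2-n|A_u|$. Lemma 3(a) and the Cauchy–Schwarz inequality give
$$|\Delta(u)|\le\gamma n|A_u|+\rho J(u).$$
For $0<u<2$,
$$\|e-z\|_{A_u}^2\ge n(|A_u|-\delta)_++\Delta(u)-\gamma n\delta-\rho J(u)-D'.$$
Indeed, this follows from (5) if $u<L$, and the right side is nonpositive if $u\ge L$. For $2\le u<L$, (5) gives
$$\begin{aligned}\|e-z\|_{A_u}^2&\ge(1-2\gamma)n|A_u|-D-2\rho J(u)\\&\ge(1-2\gamma)n(|A_u|-\delta)+\gamma n\delta-2\rho J(u).\end{aligned}$$

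Integrate these bounds up to $L'=\max(L,2)$. We have
$$\int_0^\infty(|A_u|-\delta)_+du=1+Y,\qquad\int_2^\infty(|A_u|-\delta)_+du=\int_E(H-2)_+ .$$
By (8), $\int_0^2\Delta(u)\,du=\|e\|^2-n+n\int UN+o(n\Lambda)$. By Lemma 2, (7) and the upper bound on $\rho$,
$$\rho\int_0^{L'}J(u)\,du\le C\rho\,(L'+q\delta L'+q\sqrt\Lambda+q\Lambda)=o(n\delta)L'+o(n\Lambda).$$
The terms $\pm\gamma n\delta$ integrate to $\gamma n\delta(L'-4)$, which absorbs $o(n\delta)L'$ however large $L'$ is. Therefore
$$\int H|\check e-\check z|^2\ge\|e\|^2+n\Big(Y+\int UN-C\gamma\Lambda\Big)-2D'.\tag{9}$$

*Step 4: the constants.* Put $\psi=(\Psi-q)/n$, $\tau=\sqrt\gamma$ and $\theta=1/(1-\tau)$. Lemma 1, applied to $w/2$, gives
$$Y=\Xi+2\int_E\sqrt H-2+\delta\ge\Xi-2\psi-C\gamma\Lambda.\tag{10}$$
By Lemma 3(b) and Bernstein's inequality, $\sup|N|=o(1)$ and $N-N_r\le o(q)\log(1/r)$. So Lemma 1 also applies to $w+\theta N$, and gives $\int_EHe^{\theta N}\ge1-\psi-C\gamma\Lambda$.

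Now write $H=1+U+(H-2)_+$ and expand the exponential. Since $\int N=0$ and $\int N^2=(2+o(1))q/n$, (7) shows that
$$\int_EHe^{\theta N}=1+Y+\theta\int UN+\theta^2q/n+o(\Lambda).$$
Thus $Y+\theta\int UN\ge-\psi-\theta^2q/n-C\gamma\Lambda$. Adding $1-\tau$ times this inequality to $\tau$ times (10) gives
$$Y+\int UN\ge\tau\Xi-(1+2\tau)\Psi/n-C\gamma\Lambda .$$
Substitute in (9), use $\int U^2\le C\Lambda=C(\Xi+\Psi/n)$, and take $\gamma$ small. □

**Corollary 1.** *On the event of Theorem 1, let $z$ and $z/2$ both satisfy (5) with $D'=0$. Suppose that $q+D\le r=o(\sqrt n)$ and $\int H|\check e-\check z|^2\le\|e\|^2+r$. Then*
$$\sup|H-1|\le Cr/\sqrt n,\qquad\|z\|^2+n\int(H-1)^2\le Cr .$$

*Proof.* By (6), $\int U^2\le Cr/n$. By Bernstein's inequality, $|F|\ge\frac12\sup|F|$ on an arc of length $1/q$. Hence $\min(1,\sup T^2)\le Cq\int U^2\le Cr^2/n$. It follows that $U=T$, that $\Lambda\le Cr/n$, and that
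$$0\le\int T=\int\{T-\log(1+T)\}\le Cr/n.$$
By (8), $\int H|\check e|^2\le\|e\|^2+Cr$. Finally, apply (6) to $z/2$ in the identity
$$\int H|\check z|^2=2\int H|\check e|^2+2\int H|\check e-\check z|^2-4\int H|\check e-\check z/2|^2 .\qquad\square$$

### 3.2 Unconstrained Spline Regression

**Lemma 4.** *Assume Conditions 1 and 2, and fix $\eta>0$. With high probability, for every model $M$, every $m\in M$ and every union $A$ of at most $J$ arcs,*
$$\max\{G_z(A),G_{z/2}(A)\}\le(1+\eta)k(M)+J\log^3n .$$

*Proof.* Both $z$ and $z/2$ lie in a nonrandom space of dimension $k'\le k(M)+2p_*+1$. For fixed $A$, the supremum of $G_z(A)$ over this space is the squared norm of a projection of $\check e$ in the real Hilbert space $L^2(A)$. It is a quadratic form in $e$ of rank at most $k'$ and norm at most one. It therefore exceeds $k'+2\sqrt{k'x}+2x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000).

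At most $n^{7J}$ of the sets $A$ have their endpoints on a grid of mesh $n^{-3}$. Take $x=CJ\log n$ and sum over these sets, over $J$ and over $M$. Shrinking a general $A$ to a grid set $A'$ gives $G_z(A)\le G_z(A')+\|e\|_{A\setminus A'}^2\le G_z(A')+J$. □

We may now apply Theorem 1 with $k=k(M)$ and
$$q=p+p_*+\lceil\log^2n\rceil,\quad D=(1+\eta)k+\log^4n,\quad D'=0,\quad\rho=\log^3n.\tag{11}$$
If $k\le n^{1-\kappa}$ and $pk^2\le n^{2-\kappa/2}$, then $\Psi=o(n)$, so taking logarithms costs only a factor $1+o(1)$. Note also that $2-\pi/2>1/4$. Thus for each $\eta>0$, with high probability, all such candidates satisfy
$$AIC-AIC_0\ge(1-\eta)p+\frac k4-(1+\eta)\frac{\pi^2pk^2}{4n}-C\log^4n.\tag{12}$$

For an upper bound, evaluate $Q$ at $a_*$ and at the nonrandom vector attaining $R_n$. With high probability,
$$\min AIC-AIC_0\le C(R_n+\log^4n).\tag{13}$$

**Theorem 2.** *Assume Conditions 1, 2 and 3, and let $\limsup K/\sqrt n<2/\pi$. Then, with high probability,*
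$$\hat p+\hat k+\mathcal L\le C(R_n+\log^4n).$$
*Moreover, with $\xi_1,\xi_2,\dots$ independent standard normal variables,*
$$\hat p-p_*\ \xrightarrow{d}\ \operatorname*{argmin}_{j\ge0}\sum_{i=1}^j(2-\xi_i^2).$$

The limit is Shibata's (1976) law for a series observed without trend, with no upper bound on the order. Its mass at zero is about $0.71$.

*Proof.* Put $r_n=R_n+\log^4n$. For small $\eta$, the right side of (12) is at least $c(p+k)-C\log^4n$. Then (13) gives $\hat p+\hat k\le Cr_n$ and $Q(\hat a,\hat\mu)\le\|e\|^2+Cr_n$. Corollary 1 and (2) give the bound on $\mathcal L$.

Let $x=y-\hat\mu$. Since the minimization is joint, $\hat p$ minimizes $n\log\hat\sigma_p^2(x)+2p$ over $p\le p_1:=\min(P,Cr_n)$.

By a union bound, the projection of every shift of $\varepsilon$ onto every space $\operatorname{span}(M,\mu)$ has squared norm at most $C(k(M)+\log n)$. Hence the sample autocovariances of $x$ and $\varepsilon$ differ by $O(r_n/n)$, uniformly in the lag. Up to lag $p_1$, those of $\varepsilon$ differ from the true autocovariances by $O(n^{-1/2}\log n)$. So the sample covariance matrix $\hat\Gamma_p$ of $x$ and the true matrix $\Gamma_p$ differ by $o(1)$ in operator norm, uniformly for $p\le p_1$. The eigenvalues of $\Gamma_p$ are bounded away from zero and infinity. Orders $p<p_*$ are not selected, since $\hat\sigma_p^2(x)$ then has a limit greater than one.

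For $p_*\le p\le p_1$, expansion about $a_*$ gives $\hat\sigma_p^2(x)=s-u^\top\hat\Gamma_p^{-1}u$. Here $s=\|a_**x\|^2/n\to1$ and $u_j=n^{-1}\sum_t(a_**x)_tx_{t-j}$. By the comparison above and Lemma 3(d),
$$\sqrt n\,u_j=n^{-1/2}\sum_{t=1}^ne_t\varepsilon_{t-j}+O(r_nn^{-1/2}\log^2n),$$
where the sum uses the stationary process and the remainder is $o(1)$.

Let $v_{t,1},v_{t,2},\dots$ be the Gram–Schmidt orthonormalization of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$, and put $X_j=n^{-1/2}\sum_{t=1}^ne_tv_{t,j}$. Then, uniformly in $p$,
$$n\log\{\hat\sigma_p^2(x)/s\}+2p=\sum_{j\le p}(2-X_j^2)+o_p(1)\sum_{j\le p}(1+X_j^2).$$
The $X_j$ are uncorrelated with variance one. By the martingale central limit theorem, any finite set of them converges to independent standard normal variables. For $j>p_*$, $v_{t,j}=\sum_ia_{*i}\varepsilon_{t-j+i}$ is the backward innovation, which is white noise in $t$. So the quadratic forms $X_j$ have operator norms $O(n^{-1/2})$, uniformly in $j$, and (4) shows that $\hat p$ is tight. The limiting random walk has an almost surely unique minimizer, and the result follows. □

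The constant $2/\pi$ cannot be increased.

**Theorem 3.** *Assume Conditions 1 and 2, and let $f$ be Lipschitz. Suppose the list contains the space $M_K$ of splines of fixed degree $d\ge1$, with equally spaced simple knots and dimension $K$, where*
$$\liminf K/\sqrt n>2/\pi,\qquad K\le n^{1-\kappa},\qquad PK/n\to\infty .$$
*Then $\hat p\hat k/n\to\infty$ in probability, $\hat k\ge(2/\pi-o_p(1))\sqrt n$, and with high probability*
$$\|\hat\mu-\mu\|^2\ge c\sqrt n .$$
*If also $PK/n=o(\log n)$, then $\hat p/P\to1$ and $\hat k/K\to1$ in probability, and $\|\hat\mu-\mu\|^2\ge cK$ with high probability.*

*Proof.* Choose $p\le P-p_*$ such that $s=pK/n$ tends to infinity and is $o(\log n)$. If $PK/n=o(\log n)$, take $p=P-p_*$. Note that $p=O(sK)$. Fix $\beta\in(0,1)$, and put $\alpha=\beta\pi K/n$ and $I=[-\alpha,\alpha]$.

*Step 1: a spline that empties the band $I$.* On $[0,n]$ the knot spacing is $h=n/(K-d)\to\infty$. Theorem 1 of Sande et al. (2019) states that the $L^2[0,n]$ projection $\tilde\phi$ of a function $\phi\in H^1[0,n]$ onto the splines satisfies $\|\phi-\tilde\phi\|_{L^2}\le(h/\pi)\|\phi'\|_{L^2}$.

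Let $B$ be the symmetric $n\times n$ matrix with $x^\top Bx=\|x\|_I^2$. Its eigenvalues $\lambda_i$ lie in $[0,1]$. The vector $Bx$ consists of samples of $\phi(t)=\int_I\check x(\omega)e^{-it\omega}$, and
$$\|\phi\|_{L^2(\mathbb R)}\le\|x\|,\qquad\|\phi'\|_{L^2(\mathbb R)}\le\alpha\|x\|.$$
Replacing the $L^2[0,n]$ norm of $\phi-\tilde\phi$ by the norm of its samples changes it by at most $\|\phi'-\tilde\phi'\|_{L^2}$. This is at most $C\|x\|/h$, by Markov's inequality on each knot interval. So $Bx$ is within $(\beta+o(1))\|x\|$ of $M_K$.

Put $\tau=(1-\beta)/3$, and let $V$ be spanned by the eigenvectors with $\lambda_i\ge1-\tau$. Every $x\in V$ is within $(1-\tau)\|x\|$ of $M_K$. Writing $\Pi$ for orthogonal projections, $\Pi_V\Pi_{M_K}$ is therefore at least $\tau$ times the identity on $V$. The map
$$\Theta=\Pi_{M_K}(\Pi_V\Pi_{M_K}|_V)^{-1}\Pi_V$$
takes values in $M_K$, has norm at most $1/\tau$, and satisfies $\Pi_V\Theta=\Pi_V$. Thus $\varepsilon-\Theta\varepsilon$ is orthogonal to $V$ and has bounded covariance. A trace computation, as in Landau (1967), gives
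$$\mathbb E\|\varepsilon-\Theta\varepsilon\|_I^2\le C\sum_{\lambda_i<1-\tau}\lambda_i\le C\operatorname{tr}(B-B^2)=C\sum_{j\ne0}\min(|j|,n)\frac{\sin^2j\alpha}{\pi^2j^2}=O(\log n).$$
Since $f$ is Lipschitz, some $m_0\in M_K$ has $\|m_0-\mu\|^2=O(n/K^2)=O(1)$. For $m=m_0+\Theta\varepsilon$, the vector $z$ in (2) satisfies
$$\|e-z\|_I^2=O_p(\log n),\qquad\|z\|^2+|\langle e,z\rangle|=O_p(K).\tag{14}$$
The last bound uses that $z$ lies in a nonrandom space of dimension $K+O(1)$.

*Step 2: an autoregression that exploits the gap.* Let $\mathcal U_p$ be the Chebyshev polynomial of the second kind, and put
$$S(\omega)=(p+1)^{-2}\,\mathcal U_p\Big(\frac{\cos(\omega/2)}{\cos(\alpha/2)}\Big)^2 .$$
This is an even trigonometric polynomial of degree $p$. Off $I$ we have $S\le1$, and $S\le C/(p\omega)^2$ for $|\omega|\ge2\alpha$. Hence $\int_{I^c}S\le C\alpha$.

On $I$, with $g$ as in (3), $\sqrt S=\sinh\{(p+1)g\}/\{(p+1)\sinh g\}$. Therefore
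$$\frac{e^{pg}}{1+2(p+1)g}\le\sqrt S\le e^{pg}\le e^{Cs}=n^{o(1)}.$$
Since $\int g\ge\alpha^2/8$, we get $n\int_I\log S\ge\beta^2\pi^2sK/4-O(K\log s)$.

Let $N=2\sum_{j=1}^pc_j\cos j\omega$ and $W=1-N+S$, which is positive with high probability. By the Fejér–Riesz theorem, $W=\exp(\int\log W)\,|a_1|^2$ with $a_1\in\mathcal A_p$. Thus
$$Q(a_1a_*,m)=\exp\Big(-\int\log W\Big)\int W|\check e-\check z|^2 .$$
By Lemma 3,
$$n\int\log W\ge n\int\log(1-N)+n\int_I\log(S/2)\ge-p+\beta^2\pi^2sK/4-o(sK),$$
and
$$\int(1-N)|\check e|^2=\|e\|^2-n\int N^2=\|e\|^2-(2+o(1))p.$$

It remains to account for $z$ and $S$. The moment bounds $\mathbb EN(\omega)^4\le C(p/n)^2$ and $\mathbb E|\check e(\omega)|^4\le Cn^2$ give $\int N^2|\check e|^2=O_p(p)$. By (14), replacing $\check e$ by $\check e-\check z$ in the last display therefore costs $O_p(K+\sqrt{Kp})=o_p(sK)$. Also,
$$\int S|\check e-\check z|^2\le n^{o(1)}\|e-z\|_I^2+2\int_{I^c}S|\check e|^2+2\|z\|^2=O_p(K).$$
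Add the penalty $2(p+p_*+K)$, and let $\beta\uparrow1$. With $\varphi(k)=\pi^2k^2/(4n)-1$, we obtain
$$\min AIC-AIC_0\le-(1-o_p(1))\,p\,\varphi(K),\qquad p\,\varphi(K)\ge csK.\tag{15}$$

*Step 3: the selected model.* Fix $C_1>0$. By (12), candidates whose order times dimension is at most $C_1n$ have $AIC-AIC_0\ge-CK$. Candidates of dimension at most $(2/\pi-\eta)\sqrt n$ have $AIC-AIC_0\ge-C\log^4n$. By (15), neither kind is selected.

If $PK/n=o(\log n)$, then (12) applies to all candidates. Together with (15) it gives $\hat p\,\varphi(\hat k)\ge(1-o_p(1))P\varphi(K)$. This forces $\hat p/P\to1$ and $\hat k/K\to1$.

*Step 4: the error of the trend.* Now let $z$ correspond to $\hat\mu$, and take $\gamma$ from Theorem 1 with $\eta=1/4$. Suppose $\|z\|^2\le\gamma D$, where $D$ is specified below. Then
$$G_z(A)\le2\|e\|_A\|z\|\le\gamma\|e\|_A^2+D.$$
Together with Lemma 4, this gives (5) with $D'=2K$ and $\rho=\log^3n$.

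For $D=\sqrt n/4$, Theorem 1 yields $AIC-AIC_0\ge-CK$, because $\frac54(1+\pi^2/64)<2$. This contradicts (15). If $PK/n=o(\log n)$, take instead $D=c_1K$. Theorem 1 then yields $AIC-AIC_0\ge-Cc_1^2sK-CK$, which contradicts (15) for small $c_1$.

So $\|z\|^2>\gamma D$ with high probability in each case. By (2) and Lemma 3(d), $\|\hat\mu-\mu\|^2\ge cD$. □

### 3.3 Constrained Spline Regression

Under monotonicity, Lemma 4 can be replaced by a bound that does not involve the dimension. The estimator puts no limit on the range of the fit, so we must allow fits that are very steep near the ends of the sample.

**Lemma 5.** *Assume Condition 1 and let $f$ be nondecreasing on $[0,1]$. With high probability, for every nondecreasing $m\in\mathbb R^n$ with $\max_t|m_t|\le n$ and every union $A$ of at most $J$ arcs,*
$$\max\{G_z(A),G_{z/2}(A)\}\le\{J+(nJ)^{1/3}\}\log^5n .$$

*Proof.* First consider an interval $I\subset(0,\pi]$ with endpoints on a grid of mesh $n^{-3}$. Let it have left endpoint $\omega_I$, midpoint $\omega_0$ and length $\ell$, where $n^{-1}\log^3n\le\ell\le\omega_I$. Put $v=m-\mu$ and $x_t=v_{t+1}-v_t$ for $0\le t\le n$. Then $\sum x_t=0$ and $\check v=\chi\check x$, where $\chi=(e^{-i\omega}-1)^{-1}$. On $I$, $|\chi|$ is comparable to $1/\omega_I$.

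*Step 1: the band controls the interior variation.* Let $\phi$ be the characteristic function of the density proportional to $\exp\{-1/(1-4u^2)\}$ on $(-\frac12,\frac12)$. It satisfies $|\phi(u)|\le Ce^{-c\sqrt{|u|}}$. Put $g_t=\phi(\ell t)\cos\omega_0t$ and $h_t=g_t+g_{n-t}$. The Cauchy–Schwarz inequality on $I$ gives
$$\Big|\sum_{t=0}^n(1-h_t)x_t\Big|=\Big|\sum_{t=0}^nh_tx_t\Big|\le C\ell^{-1/2}\|x\|_I\le C\ell^{-1/2}\omega_I\|v\|_I .$$
We have $g_0=1$, $|g_t|\le1$, and $|g_t|\le n^{-10}$ for $t\ge n/2$. So $-n^{-10}\le1-h_t\le3$ throughout, and $|1-h_t|\le n^{-10}$ at $t=0,n$. For a large constant $C_1$, also $1-h_t\ge1/2$ when $C_1/\ell\le t\le n-C_1/\ell$. Call these $t$ interior.

The increments of $m$ are nonnegative with sum at most $2n$, and those of $\mu$ have bounded sum. Hence
$$\sum_{t\text{ interior}}|x_t|\le C(1+\ell^{-1/2}\omega_I\|v\|_I).\tag{16}$$

*Step 2: one arc.* Put $X=\sqrt\ell/\omega_I+\|v\|_I$. Split $\check v=v^\circ+v^\partial$, where $v^\circ=\chi\sum_{t\text{ interior}}x_te^{it\omega}$. By (16), $v^\circ$ has $L^2(I)$ norm at most $CX$, and hence so does $v^\partial$.

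For a nonrandom function $\psi$, the pairing $\operatorname{Re}\int_I\check e\bar\psi$ is Gaussian with variance at most $\int_I|\psi|^2$. With high probability, for all grid intervals and all $0\le t\le n+p_*$, the pairings with $a_*\chi e^{it\omega}$ and with $e^{it\omega}$ are at most $\log n$ times the $L^2(I)$ norms of these functions. So the pairing with $a_*v^\circ$ is at most $CX\log n$, and the pairing with $\check b$ is at most $C\log^2n$.

The indices in $v^\partial$ lie within $C_1/\ell$ of $0$ or $n$. Expand $e^{it\omega}$ or $e^{i(t-n)\omega}$, respectively, about $\omega_0$ to degree $\lceil\log n\rceil$. On $I$ the remainder is smaller than any power of $1/n$. So $a_*v^\partial$ is uniformly within $n^{-5}$ of the space of functions $a_*\chi(\pi_1+e^{in\omega}\pi_2)$, where $\pi_1,\pi_2$ are polynomials in $\omega$ of that degree. This space is nonrandom and has dimension $O(\log n)$. With high probability, the projection of $\check e$ onto it has norm at most $\log n$, for all grid intervals. So the pairing with $a_*v^\partial$ is at most $C(X+1)\log n$.

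Since $\|v\|_I\le C(\|z\|_I+\log n)$, we conclude that
$$\Big|\operatorname{Re}\int_I\check e\,\overline{\check z}\Big|\le C\big(\log n+\sqrt\ell/\omega_I+\|z\|_I\big)\log n .$$
The same inequality then holds for $z/2$. Completing the square gives, for both,
$$G(I)\le C\log^2n+C(\sqrt\ell/\omega_I)\log n.\tag{17}$$
By symmetry this also holds for $-I$.

*Step 3: unions.* We may assume $J\le n$, since $G(A)\le\|e\|^2\le2n$. Put $\omega_*=(J/n^2)^{1/3}$. By Lemma 3(a), the part of $A$ in $[-\omega_*,\omega_*]$ contributes at most $C(nJ)^{1/3}\log n$.

Cut the rest of $A$ at $\pi$ and at the points $\pm2^i\omega_*$. This gives at most $CJ\log n$ intervals with $\ell\le\omega_I$. Shrink each to the grid, at a cost of at most one. An interval shorter than $n^{-1}\log^3n$ contributes at most $C\log^3n$, by Lemma 3(a). For the others, use (17) and
$$\sum_I\frac{\sqrt\ell}{\omega_I}\le\Big(CJ\log n\sum_I\frac\ell{\omega_I^2}\Big)^{1/2}\le C\Big(\frac{J\log n}{\omega_*}\Big)^{1/2}=C(nJ)^{1/3}\sqrt{\log n}.\qquad\square$$

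The next theorem does not depend on how the fit was computed. It says that any monotone fit with a small AIC is accurate.

**Theorem 4.** *Assume Condition 1 and let $f$ be nondecreasing on $[0,1]$. Let an order $\hat p\le n^{1-\kappa}$, a nondecreasing vector $\hat\mu$ and a number $edf\ge0$ depend on the data in any way. Let $\hat a$ be the Yule–Walker polynomial of order $\hat p$ for $y-\hat\mu$. If the resulting value of (1) is at most $AIC_0+O_p(r_n)$, with $r_n=O(n^{1/2-\kappa})$, then*
$$\hat p+edf+\mathcal L=O_p(r_n+n^{1/3}).$$

*Proof.* The hypothesis gives $Q(\hat a,\hat\mu)\le\|e\|^2+O_p(r_n)$. The first entry of $\hat a*(y-\hat\mu)$ is $y_1-\hat\mu_1$, and reversing the residuals in time does not change $Q$. So $(y_1-\hat\mu_1)^2$ and $(y_n-\hat\mu_n)^2$ are at most $Q$. By monotonicity, $\max_t|\hat\mu_t|\le n$ with high probability, and Lemma 5 applies.

Take
$$q=\hat p+\lceil n^{1/3}\log^{13}n\rceil,\qquad\rho=\sqrt{n/q}\,/\log^2n,\qquad D=(nq)^{1/4}\log^9n .$$
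These satisfy the requirements of Theorem 1. The weighted arithmetic–geometric mean inequality gives
$$(nJ)^{1/3}\log^5n\le\rho J/3+\sqrt{n/\rho}\,\log^{15/2}n.$$
So $z$ and $z/2$ satisfy (5) with $D'=0$. Also $D=o(q)$ and $D^2=o(n)$, so $\Psi=(1+o(1))q$. Theorem 1 now gives
$$AIC-AIC_0\ge2\hat p+2\,edf-3q/2.$$
Together with Corollary 1, this shows that
$$\hat p+edf+\mathcal L=O_p(r_n'),\qquad s:=\sup|H-1|=O_p(r_n'/\sqrt n),\qquad r_n'=r_n+n^{1/3}\log^{13}n,$$
where $H=|\hat a/a_*|^2$.

It remains to remove the logarithm when $r_n\le n^{1/3}\log^{13}n$. Write
$$Q(\hat a,\hat\mu)=\int H|\check e|^2-\int_0^\infty G_z(\{H>u\})\,du .$$
Apply Theorem 1 with $z=0$ and the choice (11) for $k=0$. The first term is then at least
$$\|e\|^2-\tfrac32\hat p-C\log^4n+\gamma n\int(H-1)^2.$$
The set $\{H>u\}$ is the whole circle for $u<1-s$ and is empty for $u\ge1+s$. In between it has at most $\hat p+p_*+1$ arcs. By Lemma 5, these intermediate levels contribute at most $O_p(n^{-1/6+4/9+o(1)})=o_p(n^{1/3})$. The levels below $1-s$ contribute $(1-s)(2\langle e,z\rangle-\|z\|^2)$.

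We claim that
$$2\langle e,z\rangle-\tfrac12\|z\|^2\le O_p(n^{1/3}).\tag{18}$$
Up to $O(\log^2n)$, the left side is at most $\sup_m\{2\langle\xi,m-\mu\rangle-c\|m-\mu\|^2\}$. Here $m$ ranges over nondecreasing vectors, and $\xi$ is centered Gaussian with bounded covariance. This supremum is nonnegative and convex in $\xi$. Adding an independent centered Gaussian vector to make $\xi$ white can only increase its mean.

For white $\xi$, the supremum is attained at the isotonic regression $\tilde m$ of $\mu+\xi/c$, and is at most $2\langle\xi,\tilde m-\mu\rangle$. Meyer and Woodroofe (2000) show that $\mathbb E\langle\xi,\tilde m-\mu\rangle$ is a constant multiple of the expected number of distinct values of $\tilde m$. They also show that this number is $O(n^{1/3})$ when $\mu$ is nondecreasing with bounded range and the noise variance is fixed. This proves (18).

All the terms above, other than $\|e\|^2$, are $o_p(n)$. Taking logarithms gives
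$$AIC-AIC_0\ge c\Big\{\hat p+edf+\|z\|^2+n\int(H-1)^2\Big\}-O_p(n^{1/3}),$$
and the theorem follows. □

**Corollary 2.** *Assume Conditions 1, 2 and 3. Let $f$ be nondecreasing, and let every model consist of nondecreasing vectors. No restriction is placed on $K$ or on the knots.*

(a) *If the $edf$ of each candidate is any data-dependent number in $[0,k(M)]$, the selected fit satisfies $\hat p+\mathcal L=O_p(R_n+n^{1/3})$.*

(b) *If $edf=k(M)$, all conclusions of Theorem 2 hold.*

*Proof.* The bound (13) holds in both cases, so Theorem 4 gives (a). In case (b) it also gives $\hat k=o_p(\sqrt n)$. With high probability, the selection is then also a minimizer over the models with $k(M)\le\sqrt n/2$. This shorter list has the same $R_n$, and Theorem 2 applies to it. □

**Remark 1.** Part (a) covers the $edf$ of Wang, Meyer and Opsomer (2013) for unpenalized fits, which is the dimension of the face of the cone containing the fit. Theorem 4 also applies to penalized monotone fits, and to iterations stopped before convergence, whenever their AIC meets its hypothesis.

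**Remark 2.** Take $f(x)=x$, orders up to $n^{0.6}$, and quadratic splines with equally spaced knots and every dimension up to $\sqrt n$. Without the constraint, $\hat p/\sqrt n\to\infty$ and the average squared error is at least $cn^{-1/2}$ with high probability. With the constraint and the same knots, the error is $O_p(n^{-2/3})$. If $edf=k(M)$, it is $O_p(n^{-1}\log^4n)$ and $\hat p=O_p(1)$. So under joint selection the constraint improves the rate of convergence, even for a strictly increasing trend.

## 4 The Global Temperature Example

Wang, Meyer and Opsomer (2013) analyze $n=127$ annual temperatures, for which $(2/\pi)\sqrt n\approx7$. Their unconstrained fit selects $\hat p=5$ with 20 knots and $\hat p=9$ with 35 knots. Their monotone fit selects $\hat p=2$ in both cases. With 35 knots, their reported coefficients give $|\hat a(1)|^2\approx7.6$ without the constraint and about $0.8$ with it. The unconstrained error spectrum thus has a deep dip at frequency zero, like the one constructed in Theorem 3. The agreement is only qualitative, since their sample is small and their fits are penalized.

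The theory has three main limits. It assumes Gaussian errors of finite autoregressive order. Theorem 3 concerns the global maximizer of the unpenalized Whittle likelihood, and does not assert that a local iteration finds it. Convexity constraints are not covered by Theorem 4.

In conclusion, under the stated conditions, joint selection by AIC works below $(2/\pi)\sqrt n$ trend parameters and fails for unconstrained splines above that number when enough lags are offered. For a monotone trend, the monotonicity constraint removes the need for any limit on the number of knots.
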